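\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}

\title{An $\cO(\log r)$-Approximation for Uniform Average-Case Adaptive Set Cover in Bounded VC Dimension, and Constant-Factor Decision Trees for Unit-Cost Halfplane Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
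In the \textsc{Adaptive Set Cover} problem, one of $k$ known realizations, each a set of at most $r$ elements, is hidden. It has to be identified and covered by adaptively chosen sets. Szyfelbein gave an $\cO(\log (k\cdot r))$-approximation and asked whether $\cO(\log r)$ is possible. We show that it is, for the average-case cost, whenever the realizations have bounded VC dimension and either are equally likely or form an antichain. The covering sets and their costs are arbitrary. For VC dimension $v$ our randomized algorithm has ratio $\cO(v\cdot\log r)$, which for fixed $v$ matches the hardness of \textsc{Set Cover}. For the worst-case cost, and for unrestricted weights, no ratio depending only on $r$ and $v$ is possible unless $\mathrm{P}=\mathrm{NP}$.

The algorithm rounds a polynomial-size linear relaxation of the \textsc{Optimal Decision Tree} problem, which labels the edges of the clique of hypotheses with tests and has a constraint for every triangle. The same relaxation yields two deterministic algorithms for unit-cost geometric tests. For points and halfplanes in the plane, with either playing the role of tests, we obtain a constant-factor approximation, simultaneously for the worst-case and the weighted average-case cost. For points and disks, and for points and halfspaces in $\mathbb{R}^3$, we approximate the worst-case cost within $\cO((\log\log n)^2)$, where $n$ is the number of hypotheses.
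\end{abstract}

\section{Introduction}

The \textsc{Optimal Decision Tree} (ODT) problem asks for the cheapest adaptive way to identify a hidden hypothesis, one of $n$, using a given family of tests. Logarithmic approximations are known for both the worst-case and the average-case cost. Szyfelbein~\cite{Szy} recently gave a short explanation of this ratio. View the pairs of hypotheses as the edges of a clique. For the price of $\cO(\OPT)$ one can cut a constant fraction of the edges, and $\cO(\log n)$ levels of recursion finish the job.

The same paper introduces the \textsc{Adaptive Set Cover}. Here the hypotheses are $k$ subsets of a universe, called realizations, which one may think of as the possible sets of faulty components of a system. A test is a set of components, and it reveals and repairs the faults that it contains. If every realization has at most $r$ elements, identifying the hidden one and then covering it gives an $\cO(\log k+\log r)$-approximation. The second term is forced by \textsc{Set Cover}. Whether the first one can be removed was left open in~\cite{Szy}.

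Removing it requires an algorithm that does not pay for the optimum again at every level of the recursion. We give a general method of this kind and obtain the following results.

\begin{enumerate}
\item \emph{Adaptive Set Cover.} Let $\Phi$ be the largest number of distinct intersections that one realization has with all the realizations. If the weights are uniform, or no realization contains another, we approximate the average-case cost within $\cO(\log(2r\Phi))$, for arbitrary sets and costs (Theorem~\ref{thm:asc}). For realizations of VC dimension $v$ this is $\cO(v\cdot\log r)$. The ratio is therefore $\cO(\log r)$ when, for example, a failure affects the components in a disk, on a path of a tree, or in a union of a bounded number of such regions.
\item \emph{Halfplanes.} Suppose that the tests have unit costs, and that the hypotheses are points in the plane and the tests are halfplanes, or the other way round. We construct one tree that is within a constant factor of the optimum for both the worst-case and the weighted average-case cost (Corollary~\ref{cor:plane}). In particular, a halfplane can be learned on any planar pool of points with a number of label queries that is within a constant factor of the best possible for that pool.
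\item \emph{Disks and halfspaces in $\mathbb{R}^3$.} For these shapes, again with unit costs and in either role, we approximate the worst-case cost within $\cO((\log\log n)^2)$ (Theorem~\ref{thm:disks}).
\end{enumerate}

The first result cannot be extended to the worst-case cost or to unrestricted weights, since these variants contain \textsc{Set Cover} already for $r=1$ (Theorem~\ref{thm:hard}). We do not settle the question of~\cite{Szy} for uniform weights and unbounded VC dimension. There our bound is $\cO(\min\{r,\log(k\cdot r)\})$.

The idea is as follows. In a decision tree, every edge of the clique is labeled by the test at which its two ends part. In every triangle, at least two of the labels also lie on the path of the opposite vertex. We relax this property to a linear program, which gives every hypothesis a fractional path. The key fact is that under \emph{any} distribution on the hypotheses, the coordinatewise median of these paths fractionally cuts a constant share of the clique. Our algorithms accumulate these medians as the candidate set shrinks. Whatever is added belongs to the paths of half of the candidates, so the total, over all levels together, can be charged to the single path of the hidden hypothesis. It remains to round this growing fractional solution, and only this step uses the structure of the instance.

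\subsection{Related Work}

\paragraph*{Optimal Decision Tree}
An $\cO(\log n)$-approximation for arbitrary costs and weights is due to Gupta, Nagarajan and Ravi~\cite{GNR}, and simultaneous guarantees for both criteria appear in~\cite{CLS,Szy}. This order is optimal in general~\cite{CPRAM,LN}. With unit costs and uniform weights, the greedy algorithm has ratio $\cO(\log n/\log C)$, where $C$ is the optimal average depth~\cite{LLM}. Geometric instances go back to Arkin et al.~\cite{AMMRS}, whose greedy algorithm has a logarithmic ratio for the height. In active learning, the general competitive bounds are logarithmic in the number of hypotheses~\cite{Das04,PZ}, and those for halfspaces depend on the margin or on the precision of the input~\cite{GSS}. We are not aware of a published $o(\log n)$ ratio for the height with arbitrary halfplane or disk tests.

\paragraph*{Adaptive Covering}
The \textsc{Adaptive Set Cover} is closely related to \textsc{Scenario Submodular Cover}~\cite{GHKL} and \textsc{Adaptive Submodular Ranking}~\cite{NKN}. The guarantees for these problems grow with the number of scenarios or with their total weight. The plan of identifying the scenario and then covering it is taken from~\cite{GNR,Szy}.

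\paragraph*{Set Cover and Nets}
For non-adaptive covering, it is classical that small $\varepsilon$-nets give better ratios than the greedy algorithm~\cite{BG,ERS}. Our geometric results are adaptive counterparts of this fact. The step of finding a heavy range and buying a small net inside it, with an analysis by packings, follows Mustafa~\cite{Mus19}. Bhore, Gupta and Kumar~\cite{BGK} recently adapted it to online hitting set. We also use multiplicative weights~\cite{LW} and the dyadic merging of Bentley and Saxe~\cite{BS}. Pairs of hypotheses are treated as edges to be cut in~\cite{Das05,Szy}, among others. To our knowledge, the relaxation and its median property are new.

\section{Problem Setup}

An instance of the ODT consists of a set $\cH$ of $n\geq 2$ \emph{hypotheses} with positive integer weights $w(h)$, and a set $\cT$ of $m$ \emph{tests} with positive integer costs $c(t)$. We extend $w$ and $c$ to sets by summation. A test is a partition of $\cH$, and performing it reveals the part that contains the hidden hypothesis. It \emph{separates} two hypotheses if they lie in different parts, and we assume that every pair is separated by some test. The hypotheses consistent with the responses seen so far are the \emph{candidates}. A decision tree $D$ performs tests adaptively until one candidate is left. We write $\cost(D,h)$ for the total cost of the tests on the path of $h$, and
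\[
\cost^A(D)=\sum_{h\in\cH}w(h)\cdot\cost(D,h),\qquad \cost^W(D)=\max_{h\in\cH}\cost(D,h).
\]
The optimal values are $\OPT^A$ and $\OPT^W$. We describe our algorithms as strategies. The tree is obtained by following every response that some candidate can give.

In the \textsc{Adaptive Set Cover} we are given a universe $\cU$, a family $\cR$ of $k$ distinct subsets of $\cU$ called \emph{realizations}, with weights $w$, and a family $\cS$ of $m$ sets covering $\cU$, with costs $c$. Performing $S\in\cS$ reveals its intersection with the hidden realization. Thus $S$ is a test on $\cH=\cR$, and it separates $R$ and $R'$ exactly when it meets $R\setminus R'$ or $R'\setminus R$. A \emph{covering strategy} is a tree in which the sets on the path of each $R$ cover $R$ and separate it from all other realizations. Its costs are defined as above, and $\OPT^A_{ASC}$ is the optimal average-case cost. We use three parameters:
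\begin{align*}
r&=\max\big(\{1\}\cup\{|R|\colon R\in\cR\}\big),\\
\Phi&=\max_{R\in\cR}\big|\{R\cap R'\colon R'\in\cR\}\big|,\\
\kappa&=\max\big(\{1\}\cup\{w(R)/w(R')\colon R,R'\in\cR,\ R\subsetneq R'\}\big).
\end{align*}
We always have $\Phi\leq\min\{k,2^r\}$. Moreover, $\kappa=1$ if the weights are uniform or $\cR$ is an antichain.

The \emph{traces} of a set system on a set $Y$ are the intersections of its members with $Y$. Its \emph{VC dimension} is the largest size of a set $Y$ all of whose subsets are traces. If $\cR$ has VC dimension $v$, the Sauer--Shelah lemma~\cite{Sau} gives $\Phi\leq (r+1)^v$. Finally, recall that the greedy algorithm approximates \textsc{Set Cover} on $N$ elements within $1+\ln N$~\cite{Chv}.

\section{Finding a Fractional Separating Subfamily}

The \emph{triangle relaxation} has a variable $x_h(t)\in[0,1]$ for every hypothesis $h$ and test $t$. It also has a variable $q_{gh}(t)=q_{hg}(t)\geq 0$ for every pair $g\neq h$ and every test $t$ that separates it. We put $q_{gh}(t)=0$ in all other cases, including $g=h$. Write
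\[
a(fg,h)=\sum_{t\in\cT}\min\{q_{fg}(t),x_h(t)\}.
\]
The constraints are
\begin{align}
\textstyle\sum_{t\in\cT}q_{gh}(t)&=1 &&\text{for all } g\neq h,\label{eq:pair}\\
q_{gh}(t)&\leq \min\{x_g(t),x_h(t)\} &&\text{for all } g\neq h \text{ and all } t,\label{eq:own}\\
a(fg,h)+a(gh,f)+a(hf,g)&\geq 2 &&\text{for all distinct } f,g,h.\label{eq:triangle}
\end{align}
With an auxiliary variable for each minimum, this is a linear program of size $\cO(n^3m)$. The \emph{budget} of a hypothesis is $b_h=\sum_{t}c(t)\cdot x_h(t)$.

\begin{lemma}\label{lem:relax}
For every decision tree $D$ there is a feasible solution with $b_h\leq\cost(D,h)$ for all $h\in\cH$.
\end{lemma}
\begin{proof}
Let $x_h$ indicate the tests on the path of $h$, and let $q_{gh}$ indicate the test at the lowest common ancestor of the leaves $g$ and $h$. Then \eqref{eq:pair} and \eqref{eq:own} hold. The lowest common ancestor of three leaves lies on all three paths, and it is also the lowest common ancestor of at least two of the three pairs. This gives \eqref{eq:triangle}.
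\end{proof}

It is convenient to make a feasible solution discrete. Fix an integer $M\geq 12m$ and split every test $t$ into $M$ \emph{tokens} $(t,1),\dots,(t,M)$. A token has the same cost as its test and separates the same pairs. A hypothesis $h$ \emph{owns} the token $(t,i)$ if $i\leq M\cdot x_h(t)$. Hence the tokens owned by $h$ have total cost at most $M\cdot b_h$. For a set $O$ of tokens, let $d_O(f,g)$ be the number of tokens in $O$ that separate $f$ and $g$. Given a probability distribution $\pi$ on $\cH$, a token is \emph{popular} if its owners have total probability at least $1/2$.

The next theorem says that the popular tokens form a fractional analogue of the separating subfamilies of~\cite{Szy}. One solution of the relaxation serves all distributions.

\begin{theorem}\label{thm:median}
Let $\pi$ be any distribution on $\cH$, and let $O$ contain all tokens that are popular for $\pi$. If $f$ and $g$ are drawn independently from $\pi$, then
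\[
\E\big[\min\{1,d_O(f,g)/M\}\big]\geq \tfrac14\cdot\Pr[f\neq g].
\]
\end{theorem}
\begin{proof}
Let $u=\Pr[f\neq g]$ and draw a third independent hypothesis $h$ from $\pi$. For every outcome,
\[
a(fg,h)+a(gh,f)+a(hf,g)\geq\tfrac23\cdot\big(\mathbf{1}[f\neq g]+\mathbf{1}[g\neq h]+\mathbf{1}[h\neq f]\big).
\]
For distinct hypotheses this is \eqref{eq:triangle}. If exactly two are equal, the left side is $2$ by \eqref{eq:pair} and \eqref{eq:own}. If all three are equal, both sides vanish. Taking expectations and using symmetry, we get $\E[a(fg,h)]\geq 2u/3$.

The popular tokens of a test $t$ are $(t,1),\dots,(t,N_t)$ for some $N_t\geq 0$. Put $y(t)=(N_t+1)/M$. Then $\Pr[x_h(t)\geq y(t)]<1/2$, either because $(t,N_t+1)$ is not popular or because $y(t)>1$. Therefore, for fixed $f$, $g$ and $t$,
\[
\E_h\big[\min\{q_{fg}(t),x_h(t)\}\big]\leq\tfrac12\cdot q_{fg}(t)+\tfrac12\cdot\min\{q_{fg}(t),y(t)\}.
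\]
Sum over $t$ and average over $f$ and $g$. The first term on the right contributes $u/2$, so
\[
\E\Big[\sum_t\min\{q_{fg}(t),y(t)\}\Big]\geq 2\cdot\Big(\frac{2u}{3}-\frac u2\Big)=\frac u3.
\]
The sum inside the expectation is zero for $f=g$. For $f\neq g$ it is at most
\[
\sum_t\min\{q_{fg}(t),N_t/M\}+\frac mM\leq\min\{1,d_O(f,g)/M\}+\frac1{12},
\]
since $q_{fg}$ has total mass $1$ and is supported on tests that separate $f$ and $g$. The claim follows from $1/3-1/12=1/4$.
\end{proof}

Each of our algorithms maintains a growing set $O$ of \emph{opened} tokens. Opening a token is only bookkeeping and costs nothing. The algorithms differ in how they choose the opened tokens whose tests are actually performed.

\section{The Algorithm for the Adaptive Set Cover}

\begin{theorem}\label{thm:asc}
There is a randomized algorithm with polynomial expected running time that always returns a covering strategy $D$ with
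\[
\cost^A(D)\leq\cO\big(\log(2r\cdot\Phi\cdot\min\{\kappa,k\})\big)\cdot\OPT^A_{ASC}.
\]
\end{theorem}
\begin{proof}
For $k=1$ the greedy cover suffices, so let $k\geq2$. Solve the triangle relaxation for $\cH=\cR$, minimizing $\sum_R w(R)\cdot b_R$. By Lemma~\ref{lem:relax}, the value is at most $\OPT^A_{ASC}$. Set
\[
L=\lceil 320\cdot(1+\ln\Phi)\rceil,\qquad M=12mL,\qquad \sigma=L/M.
\]
Our basic procedure is the following \emph{run} on a non-empty family $G\subseteq\cR$. Throughout the run, $\pi$ denotes the distribution proportional to $w$ on the candidates in $G$.
\begin{enumerate}
\item Let $O=\emptyset$. Mark every token independently with probability $\sigma$.
\item While some token outside $O$ is popular for $\pi$, take the first such token in a fixed order and add it to $O$. If it is marked, perform its set and update $\pi$.
\end{enumerate}

\begin{lemma}\label{lem:run}
Let the hidden realization $R$ be drawn from $G$ with probability proportional to $w$. The expected cost of the run is at most $2L\cdot\E[b_R]$, and its final distribution satisfies $\E[1-\pi(R)]\leq 1/40$.
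\end{lemma}
\begin{proof}
The marks are independent of $R$. Hence, at every moment, $\pi$ is the conditional distribution of $R$ given the history of the run. In particular, a token that is being opened is owned by $R$ with conditional probability at least $1/2$. No token is opened twice, so $\E[c(O)]\leq 2M\cdot\E[b_R]$. The mark of a token is independent of the event that it gets opened. The expected cost of the run is therefore at most $\sigma\cdot\E[c(O)]\leq 2L\cdot\E[b_R]$.

For the second claim, consider the end of the run. For $A\subseteq\cU$, let $Z_A$ be the number of opened tokens whose sets meet $A$ if none of these tokens is marked, and let $Z_A=0$ otherwise. The mark of a token is first examined when it is opened. Thus, conditionally on $R$, we have $Z_A\geq j$ with probability at most $(1-\sigma)^j$, for every fixed $A$ and integer $j\geq1$. For fixed $R$, there are at most $\Phi$ sets of the form $R\setminus Q$ with $Q\in\cR$. A union bound gives
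\begin{equation}\label{eq:max}
\E\Big[\max_{Q\in\cR}Z_{R\setminus Q}\Big]\leq\int_0^\infty\min\{1,\Phi\cdot e^{-\sigma z}\}\,dz=\frac{1+\ln\Phi}{\sigma}.
\end{equation}

Now draw $R'$ from the final distribution $\pi$. Given the history, $R$ and $R'$ are independent samples from $\pi$, and $O$ contains every popular token. We have
\begin{align*}
\frac M4\cdot\Pr[R\neq R']&\leq\E[d_O(R,R')]\\
&\leq\E\big[Z_{R\setminus R'}+Z_{R'\setminus R}\big]\\
&=2\cdot\E\big[Z_{R\setminus R'}\big]\leq\frac{2M\cdot(1+\ln\Phi)}{L}.
\end{align*}
The first inequality is Theorem~\ref{thm:median}. The second holds because both realizations are still candidates, so no performed set meets $R\setminus R'$ or $R'\setminus R$. The equality holds because each $Z_A$ is determined by the history, given which $R$ and $R'$ are exchangeable. The last inequality is \eqref{eq:max}. By the choice of $L$, we conclude that $\E[1-\pi(R)]=\Pr[R\neq R']\leq 1/40$.
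\end{proof}

Repeating the run directly would not be enough, because the realizations on which it fails might be those with the largest budgets. We therefore set these aside. For a non-empty $V\subseteq\cR$, let $B(V)$ be the smallest number such that the family
\[
G(V)=\{R\in V\colon b_R\leq B(V)\}
\]
has weight at least $0.9\cdot w(V)$. A \emph{partial tree} for $V$ is a testing strategy that may stop while several candidates remain. Its leaves partition $V$ into \emph{classes}. A realization is \emph{dominant} if it carries more than half of the weight of its class.

\begin{lemma}\label{lem:round}
In polynomial expected time one can find a partial tree for $V$ in which every path costs at most $20L\cdot B(V)$ and the dominant realizations have total weight at least $w(V)/2$.
\end{lemma}
\begin{proof}
Once the marks are fixed, the run on $G=G(V)$ is deterministic. Apply it to all of $V$. Stop if no member of $G$ is a candidate any more, or if the next set would bring the cost above $20L\cdot B(V)$. This defines a partial tree.

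Call $R\in G$ \emph{good} if its uninterrupted run costs at most $20L\cdot B(V)$ and ends with $\pi(R)>3/4$. By Lemma~\ref{lem:run} and Markov's inequality, each of the two conditions fails with probability at most $1/10$, over the marks and a random $R\in G$. The expected weight of the good realizations is thus at least $0.8\cdot w(G)\geq 0.72\cdot w(V)$.

A class contains at most one good realization $R$, and its other members from $G$ weigh less than $w(R)/3$ in total. If $R$ is not dominant, then the members of the class outside $G$ weigh more than $2w(R)/3$. Hence the good realizations that are not dominant weigh at most $\frac32\cdot w(V\setminus G)\leq 0.15\cdot w(V)$.

The expected weight of the dominant realizations is therefore at least $0.57\cdot w(V)$. This weight never exceeds $w(V)$, so it is at least $w(V)/2$ with probability at least $0.14$. We build the partial tree, test this condition, and draw new marks until it holds.
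\end{proof}

We can now state the whole algorithm. It is called on a set $V$ of candidates, initially $\cR$.
\begin{enumerate}
\item Follow the partial tree of Lemma~\ref{lem:round} for $V$, and let $C$ be the class that is reached.
\item If $C$ has a dominant realization $R$, then \emph{check} $R$ as follows. Perform a greedy cover of $R$. Then perform a family of sets that meets $R'\setminus R$ for every $R'\in C$ with $R'\supsetneq R$, again chosen by the greedy \textsc{Set Cover} algorithm.
\item If a realization was checked and is still a candidate, stop. Otherwise, recurse on the current candidates.
\end{enumerate}

The check covers $R$. It also separates $R$ from every other $R'\in C$: the first family does so if $R\not\subseteq R'$, and the second one if $R\subsetneq R'$. Hence the result is a covering strategy. Every call finishes at least one realization, so there are at most $k$ calls in the whole tree, and no realization is checked twice.

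We first bound the cost of the checks. Let $D^*$ be an optimal covering strategy. The sets on the path of $R$ in $D^*$ are feasible for both covering instances solved in the check of $R$. The first instance has at most $r$ elements. The elements of the second are the strict supersets of $R$ in $C$. Each of them weighs at least $w(R)/\kappa$, and together they weigh less than $w(R)$, so there are fewer than $\kappa'=\min\{\kappa,k\}$ of them. The check is paid for by the members of $C$, and $w(C)<2w(R)$. All checks together thus contribute at most
\[
\sum_{R\in\cR}2w(R)\cdot(2+\ln r+\ln\kappa')\cdot\cost(D^*,R)=2\cdot(2+\ln r+\ln\kappa')\cdot\OPT^A_{ASC}.
\]

The partial trees contribute at most $20L\cdot\sum_V w(V)\cdot B(V)$, where the sum is over all calls. Fix $\theta\geq0$ and consider the calls with $B(V)>\theta$. The topmost of them in the recursion tree have disjoint sets $V$. By the minimality of $B(V)$, in each of these sets the realizations with $b_R>\theta$ carry more than a tenth of the weight. Moreover, the direct subcalls of any call $V$ have total weight at most $w(V)/2$, so $V$ and all its descendants have total weight at most $2w(V)$. It follows that
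\[
\sum_{V\colon B(V)>\theta}w(V)\leq 20\cdot w(\{R\in\cR\colon b_R>\theta\}).
\]
Integrating over $\theta$ gives $\sum_Vw(V)\cdot B(V)\leq 20\cdot\sum_Rw(R)\cdot b_R\leq 20\cdot\OPT^A_{ASC}$. Altogether,
\[
\cost^A(D)\leq\big(400L+4+2\ln r+2\ln\kappa'\big)\cdot\OPT^A_{ASC}.\qedhere
\]
\end{proof}

Substituting $\kappa=1$ and $\Phi\leq(r+1)^v$ gives the following.

\begin{corollary}\label{cor:vc}
Suppose that the realizations have at most $r\geq2$ elements and VC dimension at most $v\geq1$, and that they have uniform weights or form an antichain. Then the average-case \textsc{Adaptive Set Cover} has a randomized $\cO(v\cdot\log r)$-approximation algorithm, for arbitrary sets and costs.
\end{corollary}

\section{A Second Application: Geometric Decision Trees}

We return to the ODT. In this section every test has two responses and unit cost, so $b_h=\sum_t x_h(t)\geq 1$. Random marking does not control the worst case, and we replace it by a deterministic rule.

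\subsection{More preliminaries}

An instance has \emph{sign-rank} at most $\rho$ if there are vectors $u_h,v_t\in\mathbb{R}^\rho$ such that all products $\langle u_h,v_t\rangle$ are non-zero and the response of $h$ to $t$ is the sign of $\langle u_h,v_t\rangle$. Points and halfplanes in the plane give sign-rank at most $3$, whichever of the two are the tests. Points and halfspaces in $\mathbb{R}^3$ give sign-rank at most $4$. So do points and disks in the plane, by the map $(z_1,z_2)\mapsto(z_1,z_2,z_1^2+z_2^2,1)$. Since instances are finite, points on boundaries can be avoided by slightly moving the boundaries. Our algorithms do not need to know the vectors.

Fix a hypothesis $h$ and represent each token of a test $t$ by the point $p_t=v_t/\langle u_h,v_t\rangle$. These points lie in an affine space of dimension $\rho-1$, and $t$ separates $g$ from $h$ exactly when $\langle u_g,p_t\rangle<0$. Thus, for every $g$, \emph{the tokens that separate $g$ from $h$ are cut off by a halfspace of $\mathbb{R}^{\rho-1}$}. All inequalities are strict, so we may perturb the points to be distinct and in general position.

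Call a set system \emph{thin} if, for every non-empty subset $Y$ of its ground set and every integer $\ell\geq1$, it has at most $C_0\cdot|Y|\cdot\ell^2$ traces on $Y$ of size at most $\ell$. Here $C_0$ is a sufficiently large absolute constant. We use three known results.

\begin{theorem}\label{thm:tools}
The following statements hold.
\begin{enumerate}
\item \textup{(Clarkson and Shor~\cite{CS}.)} The subsets cut off by halfspaces from a finite point set in general position in $\mathbb{R}^3$ form a thin system.
\item \textup{(Shallow packing lemma~\cite{DEG,Mus16}.)} In a thin system on $N$ points, let $1\leq\delta\leq N$. A subfamily whose members have size at most $8\delta$ and pairwise symmetric differences of size at least $\delta$ has $\cO(N/\delta)$ members.
\item \textup{(Haussler and Welzl~\cite{HW}.)} For a set system of bounded VC dimension on a finite non-empty set $F$, some $\cO(1)$ elements of $F$ meet every member of size at least $|F|/4$.
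\end{enumerate}
\end{theorem}

In the plane, thinness survives when the points arrive over time. This is what gives a constant ratio there. The proof uses the sampling argument of~\cite{CS}.

\begin{lemma}\label{lem:prefix}
Let $p_1,\dots,p_N$ be points in general position in the plane. The sets $H\cap\{p_1,\dots,p_j\}$, over all halfplanes $H$ and all $j\leq N$, form a thin system.
\end{lemma}
\begin{proof}
The traces on a subset form a system of the same kind, so it suffices to count the members of size at most $\ell$. Define the \emph{level} of an ordered pair $(i,i')$ of distinct indices as the number of points with index below $\max\{i,i'\}$ that lie strictly to the left of the directed line $p_ip_{i'}$. A pair of level zero is an edge of the convex hull at the moment when its later endpoint is inserted. Hence any sequence of points has at most two such pairs per point.

Keep each point independently with probability $1/(\ell+1)$. A pair of level at most $\ell$ becomes a pair of level zero in the sample with probability at least $(\ell+1)^{-2}\cdot(1-1/(\ell+1))^\ell\geq(\ell+1)^{-2}/e$. The expected sample size is $N/(\ell+1)$, so at most $2e\cdot(\ell+1)\cdot N$ pairs have level at most $\ell$.

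Let $A=H\cap\{p_1,\dots,p_j\}$ with $j\geq2$ and $|A|\leq\ell$. By translating and rotating the boundary of $H$, we find $i,i'\leq j$ such that $A\setminus\{p_i,p_{i'}\}$ consists of those among the first $j$ points that lie strictly to the left of $p_ip_{i'}$. This pair has level at most $\ell$. For a fixed pair, these sets are nested as $j$ grows, so at most $\ell+1$ of them have size at most $\ell$. There are four choices for $A\cap\{p_i,p_{i'}\}$. Including the case $j=1$, we get at most $8e\cdot(\ell+1)^2\cdot N+2$ sets.
\end{proof}

Both algorithms below perform tests only through one operation. Let $J$ be a set of tokens, and let $g,g'$ be candidates with $d_J(g,g')>0$. To \emph{cut $g,g'$ in $J$}, do the following:
\begin{enumerate}
\item Let $F$ be the set of tokens in $J$ that separate $g$ and $g'$.
\item Find $\cO(1)$ tokens in $F$ that together separate every pair $f,f'\in\cH$ with $d_F(f,f')\geq|F|/4$, and perform their tests.
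\end{enumerate}
For sign-rank at most $4$, the hypotheses have $\cO(N^4)$ response patterns on any $N$ tokens. The sets of tokens that separate pairs of hypotheses therefore have $\cO(N^8)$ traces, and so bounded VC dimension. By Theorem~\ref{thm:tools} the required tokens exist, and exhaustive search finds them in polynomial time. Every cut eliminates at least one of $g$ and $g'$.

\begin{lemma}\label{lem:cuts}
Let $\delta\geq1$. Consider some of the cuts made on the path of a hypothesis $h$, in chronological order, where the $i$-th one cuts $g_i,g_i'$ in $J_i$, and $J_1\subseteq J_2\subseteq\dots\subseteq J$. Suppose that $d_{J_i}(g_i,g_i')\geq4\delta$, and that just before this cut every two candidates $f,f'$ satisfy $d_{J_i}(f,f')\leq8\delta$. Then the number of these cuts is $\cO(|J|/\delta)$ in each of the following cases:
\begin{enumerate}
\item the sign-rank is at most $3$;
\item the sign-rank is at most $4$ and all $J_i$ are equal to $J$.
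\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that there is at least one cut, so $|J|\geq4\delta$. Let $F_i$ be the set of tokens in $J_i$ that separate $g_i$ and $g_i'$. Each of them separates one of $g_i,g_i'$ from $h$. Name the two so that at least half of $F_i$ separates $g_i$ from $h$. Let $A_i$ be the set of all tokens in $J_i$ that separate $g_i$ from $h$. Then $|A_i\cap F_i|\geq|F_i|/2$. Since $h$ is always a candidate, we also have $|A_i|\leq8\delta$.

For $j>i$, the hypothesis $g_j$ survived the $i$-th cut together with $h$. Hence $|A_j\cap F_i|\leq d_{F_i}(g_j,h)<|F_i|/4$, and so $|A_i\setminus A_j|>|F_i|/4\geq\delta$.

In the first case, order $J$ so that every $J_i$ is a prefix. The sets $A_i$ then belong to the thin system of Lemma~\ref{lem:prefix}. In the second case they are cut off from $J$ by halfspaces of $\mathbb{R}^3$. In both cases the shallow packing lemma gives the bound.
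\end{proof}

\subsection{The algorithm for halfplanes}

For sign-rank $3$ we round the relaxation with a constant loss for every hypothesis separately.

\begin{theorem}\label{thm:plane}
Given a unit-cost instance of sign-rank at most $3$ and a feasible solution of the triangle relaxation, one can construct in deterministic polynomial time a decision tree $D$ with $\cost(D,h)=\cO(b_h)$ for every $h\in\cH$.
\end{theorem}
\begin{proof}
Set $M=16mn$. Every hypothesis $g$ has a \emph{score} $s(g)$, initially $1$. Popularity refers to the distribution proportional to the scores on the current candidate set $V$. Start with $O=\emptyset$, and repeat the following while $|V|\geq2$:
\begin{enumerate}
\item If two candidates $g,g'$ have $d_O(g,g')\geq M/4$, cut them in $O$.
\item Otherwise, add to $O$ a popular token that is not yet in $O$, and halve the scores of its owners.
\end{enumerate}
The token in Step 2 exists. Indeed, if $O$ contained all popular tokens, Theorem~\ref{thm:median} would give two candidates with $d_O(g,g')\geq M/4$. Every path has at most $mM$ openings and $n-1$ cuts, so the tree is built in polynomial time.

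Fix a hypothesis $h$ and let $O_h$ be the final set of opened tokens on its path. The total score of the candidates starts at $n$. Every opening multiplies it by at most $3/4$, and cuts only decrease it. On the other hand, $h$ remains a candidate and owns at most $M\cdot b_h$ tokens. Therefore
\[
2^{-M\cdot b_h}\leq n\cdot(3/4)^{|O_h|},\qquad\text{which gives}\qquad |O_h|\leq3\cdot(M\cdot b_h+\log_2n)\leq6M\cdot b_h.
\]
A token is opened only when all distances $d_O$ between candidates are below the integer $M/4$, and it increases each distance by at most one. Hence these distances never exceed $M/4$. Lemma~\ref{lem:cuts} with $\delta=M/16$ now bounds the number of cuts on the path of $h$ by $\cO(|O_h|/M)=\cO(b_h)$. Each cut performs $\cO(1)$ tests.
\end{proof}

\begin{corollary}\label{cor:plane}
For unit-cost instances of sign-rank at most $3$ with arbitrary weights, there is a deterministic polynomial-time algorithm that constructs a decision tree $D$ with
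\[
\cost^W(D)=\cO(\OPT^W)\qquad\text{and}\qquad\cost^A(D)=\cO(\OPT^A).
\]
\end{corollary}
\begin{proof}
Solve the relaxation twice, minimizing $\max_hb_h$ and $\sum_hw(h)\cdot b_h$. By Lemma~\ref{lem:relax} and Theorem~\ref{thm:plane}, we obtain constant-factor approximations $D_W$ and $D_A$ for the two criteria. Combine them in the manner of~\cite{SLC}: follow $D_A$ for at most $\cost^W(D_W)$ tests, and switch to $D_W$ if several candidates remain. Every hypothesis $h$ then pays at most $2\cdot\min\{\cost(D_A,h),\cost^W(D_W)\}$.
\end{proof}

\subsection{The algorithm for disks and halfspaces}

For sign-rank $4$, Lemma~\ref{lem:cuts} applies only to a fixed set of tokens. We therefore open the tokens in $\cO(\log n)$ batches and cut in dyadic unions of these batches.

\begin{theorem}\label{thm:disks}
For unit-cost instances of sign-rank at most $4$, there is a deterministic polynomial-time algorithm that constructs a decision tree $D$ with $\cost^W(D)\leq\cO((\log\log n)^2)\cdot\OPT^W$.
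\end{theorem}
\begin{proof}
Solve the relaxation, minimizing $\max_hb_h$, and let $B=\lceil\max_hb_h\rceil\leq\OPT^W$. Set
\[
P=\lceil8\ln(16n^6)\rceil,\qquad K=\lfloor\log_2P\rfloor+1,\qquad M=32Kmn,\qquad\eta=\frac{\lceil\log_2n\rceil}{MB}\leq\frac12.
\]
As before, the scores start at $1$ and define popularity, and $O$ starts empty. Let $\nu(j)$ be the largest power of two that divides $j$. While there are at least two candidates, execute the following phase, for $j=1,2,\dots$:
\begin{enumerate}
\item As long as some popular token is not in $O$, add it to $O$ and multiply the scores of its owners by $1-\eta$. Let $I_j$ be the set of tokens opened in this step.
\item Let $J_j$ be the union of the sets $I_i$ with $j-\nu(j)<i\leq j$. As long as two candidates have distance $d_{J_j}$ at least $M/(8K)$, cut in $J_j$ a pair of candidates at maximum distance.
\end{enumerate}

A hypothesis owns at most $MB$ tokens, and $1-\eta\geq4^{-\eta}$. Every score thus stays above $1/(4n^2)$. Every opening multiplies the total score of the candidates by at most $1-\eta/2$. Hence, on every path,
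\[
|O|\leq2\ln(4n^3)/\eta=\cO(MB).
\]

Next, we show that there are at most $P$ phases. Let $\Pi$ be the sum of $s(f)\cdot s(g)$ over the pairs of distinct candidates, and consider a phase $j\leq P$. After Step 1, Theorem~\ref{thm:median} implies that the pairs with $d_O(f,g)\geq M/8$ contribute at least $\Pi/8$. The binary expansion of $j$ expresses $O$ as a disjoint union of at most $K$ of the sets $J_1,\dots,J_j$. After Step 2, any two candidates are at distance less than $M/(8K)$ in each of these sets, and so at distance less than $M/8$ in $O$. Thus every phase multiplies $\Pi$ by at most $7/8$. After $P$ phases we have $\Pi<n^2\cdot e^{-P/8}\leq1/(16n^4)$, which is less than the contribution of a single pair. Only one candidate can then remain. The running time is polynomial for the same reasons as in Theorem~\ref{thm:plane}.

It remains to count the cuts. In phase $j$, group them by the integer $\ell\geq0$ for which the distance of the cut pair lies in $[4\delta_\ell,8\delta_\ell)$, where $\delta_\ell=2^\ell\cdot M/(32K)$. Since we always cut a farthest pair, Lemma~\ref{lem:cuts} applies to each group. Summing over $\ell$, the phase makes $\cO(K\cdot|J_j|/M)$ cuts. A token belongs to at most one set $J_j$ for each value of $\nu(j)$, so $\sum_j|J_j|\leq K\cdot|O|$. The number of cuts on any path is therefore $\cO(K^2\cdot|O|/M)=\cO(K^2\cdot B)$, and $K=\cO(\log\log n)$.
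\end{proof}

\section{Conclusions}

The triangle relaxation lets one charge all levels of the recursion to a single fractional path. This gives the ratio $\cO(\log r)$ for the average-case \textsc{Adaptive Set Cover} under the assumptions of Corollary~\ref{cor:vc}, a constant ratio for unit-cost halfplane tests, and the ratio $\cO((\log\log n)^2)$ for the height with unit-cost disk tests. We made no attempt to optimize the constants or the running times.

The main remaining question is whether the term $\log\Phi$ can be removed from Theorem~\ref{thm:asc}. It would also be interesting to obtain a constant ratio for disks, and to allow arbitrary costs in the geometric results.

We finish by showing that the other restrictions in Theorem~\ref{thm:asc} are necessary. The first item below is observed in~\cite{Szy}. The other two adapt the standard reductions for decision trees~\cite{CPRAM,LN}. They show that the question of~\cite{Szy} has a negative answer for the worst-case cost and for unrestricted weights.

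\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, for every $\epsilon>0$, no deterministic polynomial-time algorithm approximates the \textsc{Adaptive Set Cover} within
\begin{enumerate}
\item $(1-\epsilon)\cdot\ln r$ for the average-case cost, even if $k=\Phi=\kappa=1$;
\item $(1-\epsilon)\cdot\ln|\cU|$ for the worst-case cost, even if $r=1$ and $\Phi=2$;
\item $(1/2-\epsilon)\cdot\ln\kappa$ for the average-case cost, even if $r=1$ and $\Phi=2$.
\end{enumerate}
In each item, the parameter under the logarithm grows with the instance.
\end{theorem}
\begin{proof}
It is NP-hard to approximate \textsc{Set Cover} on $N$ elements within $(1-\epsilon)\cdot\ln N$~\cite{DS}. Take an instance with universe $\cU$ of size $N$, sets $\cS$ and optimum $\tau$. For the first item let $\cR=\{\cU\}$. A covering strategy is then a cover of $\cU$, and $r=N$.

For the other two items, let $\cR$ consist of the empty set and all singletons. Performing an optimal cover identifies and covers every realization at cost at most $\tau$. Conversely, in any covering strategy $D$, the path of $\emptyset$ separates it from every singleton. The sets on this path therefore cover $\cU$, at cost $\cost(D,\emptyset)\leq\cost^W(D)$. This proves the second item.

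For the third, give weight $N^2$ to $\emptyset$ and weight $1$ to each singleton, so that $\kappa=N^2$. If $D$ is an $\alpha$-approximation, then
\[
N^2\cdot\cost(D,\emptyset)\leq\cost^A(D)\leq\alpha\cdot(N^2+N)\cdot\tau.
\]
For $\alpha=(1/2-\epsilon)\cdot\ln\kappa=(1-2\epsilon)\cdot\ln N$ and large $N$, this gives a cover of cost at most $(1-\epsilon)\cdot\ln N\cdot\tau$.
\end{proof}

\end{document}
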